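# The Approximation Threshold of First-Order Path Consistency with Minimum Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The PCME (Path Consistency with Minimum Edges) problem asks for the fewest edges of a graph that explain all other edges by given removal rules. It was introduced with the claim that $\log|E|$ is the best possible approximation ratio. We show that, for first-order rules and with every retained edge counted, the threshold is $\frac23\ln|E|$. A greedy algorithm that selects stars has ratio $\frac23\ln|E|+3$, and the constant $\frac23$ cannot be lowered unless NP has randomized algorithms with running time $N^{O(\log\log N)}$. Under the same assumption, the threshold is $\ln|V|$ in terms of the number of vertices and $2\ln\bar d$ in terms of the average degree. The lower bound holds even when every triangle gives all three of its rules, which is the minimum 2-spanner problem. We thus determine the leading constant for that problem as well, and show that the greedy algorithm of Kortsarz and Peleg attains it.

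## 1 Introduction

The PC algorithm [14] deletes an edge between two variables when other variables account for their dependence. Its output can change with the order of the tests. Chang [3] therefore proposed to list all applicable removal rules and to retain as few edges as possible. This is the PCME problem. Chang proved it NP-hard by a reduction from set cover and stated that $\log|E|$ is the optimal approximation ratio.

That argument leaves the ratio undetermined. The lower bound concerns a second-stage objective, in which the forced edges are free, and the analysis of the greedy algorithm is incorrect (Section 5). Moreover, a retained edge can take part in explanations at both of its endpoints, which has no counterpart in set cover. We ask what the threshold is when all retained edges are counted, and whether this double use affects it.

The closest earlier work concerns 2-spanners. Kortsarz and Peleg [10] obtained the ratio $O(\log(|E|/|V|))$ by selecting dense stars. Logarithmic ratios are also known for client-server instances [6], by linear programming [4], and in the distributed setting [2]. Kortsarz [9] proved $\Omega(\log|V|)$ hardness by a reduction from set cover. The leading constant is known for set cover itself [7, 5], but we know of no such result for 2-spanners or for the original PCME objective.

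We define the problem and state the results below. In Section 2, we give a reduction whose gap is twice that of the set cover instances inside it. In Section 3, we adapt the algorithm of [10] to removal rules. In Section 4, we analyze it and show that the two bounds meet. Sections 5 and 6 contain the discussion and the conclusion.

### The First-Order PCME Problem

**Definition 1.** *The First-Order PC Region*
A first-order PC region is a graph $G=(V,E)$ together with a set $R$ of rules $((i,j),v)$, where $i,j,v$ form a triangle. Such a rule *explains* the edge $ij$ by the edges $iv$ and $jv$. The region is *full* if $R$ contains all such rules.

**Problem 1.** The First-Order *PCME* Problem
Find a smallest $H\subseteq E$ such that every edge outside $H$ is explained by two edges of $H$.

The feasible solutions of a full region are exactly the 2-spanners of $G$. We assume that $G$ has no isolated vertex. We write $n=|V|$, $m=|E|$, $\bar d=2m/n$, $\Delta$ for the maximum degree, and OPT for the optimum.

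### The Results

Let $\beta$ be any one of
$$\tfrac23\ln m,\qquad \ln n,\qquad \ln\Delta,\qquad 2\ln\bar d. \tag{1}$$
The greedy algorithm has ratio at most $\beta+3$ on every first-order region (Theorem 10). For every $\varepsilon>0$, no polynomial-time algorithm has ratio $(1-\varepsilon)\beta+O(1)$, even on full regions, unless $\mathbf{NP}\subseteq\mathbf{BPTIME}(N^{O(\log\log N)})$ (Theorem 11).

The bound $2\ln\bar d+3$ is an explicit form of the guarantee in [10]. Our contributions are the sharper bounds in $m$, $n$ and $\Delta$, and the matching hardness in all four parameters.

## 2 Hardness of the PCME Problem

We construct a graph whose optimum is dominated by a bipartite *core*. Each core vertex has to solve many set cover instances. The sets are its core edges, and the elements are its edges to further vertices called *leaves*. A core edge can thus be used in two instances, one at each end.

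For a satisfiable formula, every selected core edge is used twice. Otherwise each instance needs about $\ln t$ times as many sets, where $t$ is a large parameter, and almost no edge is used twice. The difficulty is to make these two losses multiply. If a few sets could confine the uncovered elements to a few leaves, one could buy all edges at those leaves and then use every further core edge twice. Lemma 4 prevents this.

The use of partitions to encode set cover comes from [11, 7]. The use of extra vertices to explain auxiliary edges comes from [9] and also appears in [3]. We rely on two published results.

**(F1)** [1, 7] For some $\gamma>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs in exactly five clauses.

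**(F2)** [12], strengthening [13]. For all $A$ and $\eta>0$ there is $c>0$ with the following property. Take a two-player game with at most $A$ answers per player and value at most $v$. In its $r$-fold parallel repetition, any strategy wins at least $(v+\eta)r$ copies with probability at most $2\cdot2^{-cr}$.

Let $\Phi$ be a formula of size $N$ as in (F1). We call its two cases YES and NO. Fix an integer $K\ge4$ and put $J=4(K+1)$. Throughout, $N$ is large, and hidden constants may depend on $K$.

### The Tests

Repeating the clause–variable game of $\Phi$ a constant number of times gives a label cover instance $\Psi$. Its binary constraints form a biregular bipartite graph of constant degrees, its alphabet $\Sigma$ has constant size, and each constraint has a satisfying pair. It is satisfiable in the YES case. In the NO case, every assignment satisfies at most a $1/(3J^2)$ fraction of the constraints.

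Let $c_0$ be the constant of (F2) for $\eta=1/12$ and $A=\max\{|\Sigma|^2,2^{|\Sigma|}\}$. Choose an integer $C$ with $c_0C\ln2\ge2J+1$, and put
$$r=C\lceil\ln\ln N\rceil,\qquad D=64JK^2C,\qquad q=|\Sigma|^{2r}.$$

A *slot* is an $r$-tuple of constraints. Let $k$ be the number of slots. A *type* is a slot together with a satisfying pair of values for each of its constraints. The set $\mathcal S$ of types satisfies $k\le|\mathcal S|\le kq$.

A *symbol* is a triple (coordinate in $[r]$, variable, value). Each type specifies $2r$ distinct symbols, which we order by coordinate and then by side of $\Psi$.

A random *test* $e$ is generated independently in each coordinate $h\in[r]$. Choose a random endpoint $x_h$ of a random constraint, and then $D$ independent random constraints containing $x_h$. This gives $D$ slots $u_1,\dots,u_D$, the *members* of $e$, each uniformly distributed. Members are distinguished by their indices. We represent this distribution as the uniform distribution on a multiset $\mathcal T$ with $k\le|\mathcal T|\le k2^{O(r)}$.

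If the slot of a type $s$ is a member of $e$, the *trace* of $s$ on $e$ is the set of its $r$ symbols of the form $(h,x_h,\cdot)$.

Suppose that every slot is given a list of some of its types. We call $e$ *scattered* for these lists if:

- **(S1)** listed types of different members have different traces;
- **(S2)** no set of at most $(K+1)r$ symbols contains traces of listed types of $J$ different members.

**Lemma 1.** In the NO case, if all lists have length at most $\ln^2N$, then all but an $O(1/\ln N)$ fraction of the tests are scattered.

*Proof.* Consider the following game. Alice receives a random constraint and answers with a satisfying pair. Bob receives a random endpoint of it and answers with a set of at most $J$ values. They win if his set contains her value for that endpoint.

Bob's sets contain a satisfying pair for at most a third of the constraints, since otherwise random choices from his sets would contradict the soundness of $\Psi$. On any other constraint they win for at most one endpoint. So the value is at most $2/3$.

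If (S2) fails, add the $J$ traces one at a time. One of them brings at most $r/4$ new symbols. Hence, if either condition fails, there are an index $j$ and a set $B\not\ni j$ of fewer than $J$ indices such that one listed trace of $u_j$ has at least $3r/4$ symbols in the union of listed traces, one from each member in $B$.

Fix $j$ and $B$, and play the $r$-fold game. Alice treats her question as $u_j$ and answers with a random listed type. Bob samples the members in $B$ from his question, picks a random listed type of each, and answers with their values. Given the event above, they win at least $3r/4$ copies with probability at least $(\ln N)^{-2J}$. By (F2), the event has probability at most $2/\ln N$. There are $O(1)$ choices of $j$ and $B$. □

### The Outer Graph

The outer graph will decide whether a core edge can be used twice. Let $c_1$ be the constant of (F2) for $A=8$ and $\eta=\gamma/24$. Put $L=q^2(|\mathcal T|/k)\ln^9N$, and let $\rho$ be the least integer with
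$$\delta:=2\cdot2^{-c_1\rho}\le\frac1{qL^2\ln N}.$$
Then $\rho=O(\log\log N)$.

Take three copies of each clause of $\Phi$ and five copies of each variable, and join copies of incident ones. This bipartite graph is 15-regular. A *left cloud* is a $\rho$-tuple of clause copies, and a *right cloud* is a $\rho$-tuple of variable copies. Two clouds are adjacent if they are adjacent in every coordinate. Each cloud has $d_0=15^\rho$ neighbors.

Let $\Gamma=(\mathbb F_2^3)^\rho$. For $y\in\Gamma$, let $y^{(1)}\in\mathbb F_2^\rho$ list the first bits of its triples. Given adjacent clouds $c$ (left) and $c'$ (right), let $\pi=\pi_{cc'}$ be the following linear involution of $\Gamma$. In each triple, it swaps the first bit with the bit at the position of the variable in the clause.

Each cloud $c$ contains the *nodes* $(c,x)$ for $x\in\Gamma$. Let $n_0$ be the number of nodes on each side. A left cloud $c$ also has *groups* $(c,z)$ for $z\in\Gamma$, and a right cloud $c'$ has groups $(c',z)$ for $z\in\mathbb F_2^\rho$.

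For adjacent $c,c'$, the nodes $a=(c,x)$ and $b=(c',y)$ are joined by an *outer edge* if $x+\pi y$ satisfies all clauses of $c$. Each node is assigned one group in each adjacent cloud:
$$w(b,c)=(c,\pi y),\qquad w(a,c')=\bigl(c',(\pi x)^{(1)}\bigr).$$
A *support* is a set $\mathcal P$ of pairs, each consisting of a node and a group of the same cloud. The outer edge $ab$ is *double* if $(a,w(b,c))$ and $(b,w(a,c'))$ both lie in $\mathcal P$.

**Lemma 2.** (i) In the YES case, there is a support with one pair per node whose double edges contain a perfect matching between any two adjacent clouds.

(ii) In the NO case, let $\mathcal P$ be any support. Choose a random right node $b$ and a random cloud $c$ adjacent to its cloud. The probability that $b$ has a double edge into $c$ is at most $|\mathcal P|/(n_0L)+L^2\delta$.

*Proof.* (i) Let $\sigma_c\in\Gamma$ and $\sigma_{c'}\in\mathbb F_2^\rho$ be the restrictions of a satisfying assignment. Pair the node $(c,x)$ with the group $(c,x+\sigma_c)$, and the node $(c',y)$ with the group $(c',y^{(1)}+\sigma_{c'})$. Since $(\pi\sigma_c)^{(1)}=\sigma_{c'}$, the edges with $x+\pi y=\sigma_c$ are double. They form a perfect matching.

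(ii) Write $b=(c',y)$. Give Alice the question $(c,\pi y)$ and Bob the question $(c',y)$. They win if she answers with a satisfying assignment for $c$ and he answers with its restriction to $c'$. This is the $\rho$-fold repetition of the same game with $\rho=1$. In that game, $y=0$ with probability $1/8$, and the players then face the ordinary clause–variable game, which they lose with probability at least $\gamma/3$. By (F2), the repeated game has value at most $\delta$.

Give Alice's question $(c,z)$ the list $\{x+z:((c,x),(c,z))\in\mathcal P\}$. Give Bob's question $(c',y)$ the list $\{z+y^{(1)}:((c',y),(c',z))\in\mathcal P\}$. Each question is uniform among $n_0$ possibilities, so the probability that one of the two lists is longer than $L$ is at most $|\mathcal P|/(n_0L)$.

A double edge from $b$ to $(c,x)$ puts $x+\pi y$ in Alice's list and $(\pi x)^{(1)}+y^{(1)}$ in Bob's. These are winning answers. If the players answer at random from their lists, they find such a pair with probability at least $L^{-2}$ whenever both lists are short. The claim follows. □

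### The Set Systems

Choose a prime $Q$ with $N\le Q\le N^{O(1)}$ such that $Q$ exceeds the number of symbols and $Q^r\ge\max\{|\mathcal S|,|\mathcal T|,n_0\}$. This is possible because the last three numbers are $N^{O(\log\log N)}$. Put
$$M=Q^r,\qquad t=M^K,\qquad \ell=2K\ln t,\qquad \theta=(2^{D+2}D\ell)^{-2}.$$
Note that $\ell\le\ln^2N$.

Identify the symbols with distinct elements of $\mathbb F_Q$. Let $\Xi=\mathbb F_Q^{2r}$, and let $\mathcal G$ be the set of polynomials over $\mathbb F_Q$ of degree at most $(K+2)r$. Thus $|\mathcal G|=Qt|\Xi|$. For $g\in\mathcal G$, let $g[s]\in\Xi$ list the values of $g$ on the symbols of the type $s$.

Suppose that the slot of $s$ is a member of $e$, and let $\xi\in\Xi$. The *key* $\kappa_e(s,\xi)\in\mathcal K:=(\Sigma\times\mathbb F_Q)^r$ lists the $r$ values in the trace of $s$, together with the corresponding $r$ entries of $\xi$. The indices of those entries depend only on $e$. Hence, for every $\xi'\in\Xi$,
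$$\kappa_e(s,g[s]-\xi')=\kappa_e(s',g'[s']-\xi')\iff s,s'\text{ have the same trace and }g=g'\text{ on it}. \tag{2}$$

A random *point* $\omega=(I_\omega,\chi_\omega)$ consists of a uniform nonempty set $I_\omega\subseteq[D]$ and a uniform function $\chi_\omega:\mathcal K\to I_\omega$. Call this distribution $\mu$. Let $\Omega$ consist of
$$P=\left\lceil\frac{k\,d_0\,|\mathcal G|}{q\,|\mathcal T|\ln t}\right\rceil$$
independent points, with repeated points treated as distinct. This is the only random step of the reduction. Since $d_0$, $q$, $|\mathcal T|/k$ and $\ln t$ are polylogarithmic in $N$, we have $tM^2\le P\le tM^3$.

For a type $s$ and $\xi\in\Xi$, define $S(s,\xi)\subseteq\mathcal T\times\Omega$ as follows. It contains $(e,\omega)$ if, for some $j$, the slot of $s$ is the member $u_j$ of $e$ and $\chi_\omega(\kappa_e(s,\xi))=j$.

A *pattern* is a pair $(I,\varphi)$, where $I\subseteq[D]$, $|I|\ge D/2$, and $\varphi$ is a partial function from $\mathcal K$ to $I$ defined on at most $(|I|-1)\ln t$ keys. A point *avoids* the pattern if $I_\omega=I$ and $\chi_\omega(\kappa)\ne\varphi(\kappa)$ for all these keys. This event has probability at least $2^{-D}/t$. Its indicator divided by its probability is the *density* $f$ of the pattern. Thus
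$$\mathbb E_\mu f=1,\qquad 0\le f\le2^Dt.$$
If two patterns have $z$ keys in common, their densities satisfy
$$\mathbb E_\mu[ff']\le2^D\exp(4z/D). \tag{3}$$
Indeed, the product vanishes unless both patterns have the same $I$. In that case, each common key contributes a factor of at most $(1-1/|I|)^{-1}\le\exp(4/D)$, and every other key contributes 1.

We write $\mathbb E_\Omega$ for the average over $\Omega$.

**Lemma 3.** With probability $1-o(1)$, both of the following hold.

(i) Every density $f$ satisfies $|\mathbb E_\Omega f-1|\le1/Q$.

(ii) If $F$ is an average of $Qt$ functions, each a density or zero, and $0\le\lambda\le Q$, then $\mathbb E_\Omega(F-\lambda)^+\le\mathbb E_\mu(F-\lambda)^++3/Q$.

*Proof.* There are $\exp(O(\ln^2t))$ patterns. The expected number of points of $\Omega$ avoiding a given one is at least $2^{-D}M^2$. Chernoff's bound and a union bound give (i).

There are at most $\exp(Q^2t)$ functions $F$. For each of them and each multiple $\lambda$ of $1/Q$ in $[0,Q]$, Hoeffding's inequality gives
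$$\mathbb E_\Omega\min(F,\lambda)\ge\mathbb E_\mu\min(F,\lambda)-1/Q,$$
except with probability $\exp(-2P/Q^4)$. As $P\ge tM^2$, all these inequalities hold together with probability $1-o(1)$. By (i), $\mathbb E_\Omega F\le\mathbb E_\mu F+1/Q$. Subtracting gives (ii) with error $2/Q$. Rounding a general $\lambda$ down costs another $1/Q$. □

The next lemma says that the points avoiding the patterns cannot be concentrated in a small set, even when $g[s_0]$ is known for one type $s_0$.

**Lemma 4.** Assume the conclusions of Lemma 3. Fix a test $e$, a type $s_0$ whose slot is a member of $e$, and $\xi,\xi'\in\Xi$. Let $\mathcal G'=\{g\in\mathcal G:g[s_0]=\xi+\xi'\}$ and $\mathcal D\subseteq\mathcal G'$.

Suppose that for each $g\in\mathcal D$ we are given lists of length at most $\ell$ for which $e$ is scattered, and a pattern whose keys are all of the form $\kappa_e(s,g[s]-\xi')$ with $s$ listed. Let $f_g$ be its density. Then every $Z\subseteq\Omega$ with $|Z|\le\theta P$ satisfies
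$$\sum_{g\in\mathcal D}\mathbb E_\Omega[f_g1_Z]\le2^D\sqrt\theta\,|\mathcal D|+Q^{-1/6}|\mathcal G'|.$$

*Proof.* We have $|\mathcal G'|=Qt$. Put $\zeta=|\mathcal D|/|\mathcal G'|$ and $F=|\mathcal G'|^{-1}\sum_{g\in\mathcal D}f_g$. We first bound $\mathbb E_\mu F^2$.

Choose $g,g'\in\mathcal G'$ independently. Let $A$ be the set of symbols $(h,x_h,\cdot)$ outside the trace of $s_0$ on which they agree. The polynomial $g-g'$ is uniform among those vanishing on the $2r$ symbols of $s_0$. Therefore $|A|\le Kr$ when $g\ne g'$, and
$$\Pr[|A|=i]\le(r|\Sigma|/Q)^i\qquad(1\le i\le Kr).$$

Suppose that $g\ne g'$ both lie in $\mathcal D$, that $|A|=i$, and that their patterns have $z$ common keys. By (2), these keys correspond to distinct traces inside the union of $A$ and the trace of $s_0$. Such a trace is determined by its intersection with $A$, so $z\le2^i$. The union has at most $(K+1)r$ symbols, so (S2) gives $z\le X:=J\ell$.

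For $i\ge1$ we have $\min(2^i,X)\le2iX/\log_2X$, as one sees by comparing $i$ with $\frac12\log_2X$. Now $X=2JK^2r\ln Q$ and $\log_2X\ge\ln\ln N\ge r/(2C)$. The choice of $D$ therefore gives $\exp(4z/D)\le Q^{i/2}$.

We sum separately over the pairs with $g=g'$, the other pairs with $i=0$, and the rest. Using (3),
$$\mathbb E_\mu F^2\le2^D\Bigl(\frac1Q+\exp(4/D)\zeta^2+\sum_{i\ge1}\bigl(r|\Sigma|/\sqrt Q\bigr)^i\Bigr)\le B^2,\qquad B:=2^D\zeta+Q^{-1/5}.$$

Take $\lambda=B/(2\sqrt\theta)\le Q$. Since $(F-\lambda)^+\le F^2/(4\lambda)$, Lemma 3(ii) yields
$$\mathbb E_\Omega[F1_Z]\le\theta\lambda+\frac{B^2}{4\lambda}+\frac3Q=\sqrt\theta\,B+\frac3Q\le2^D\sqrt\theta\,\zeta+Q^{-1/6}.$$
Multiply by $|\mathcal G'|$. □

### The Reduction

Identify $\mathcal S$ with a cyclic group. A *position* is a triple $p=(\alpha,o,\xi)\in\Pi:=\mathcal G\times\mathcal S\times\Xi$, and $o$ is its *offset*. Positions $p$ and $p'=(\alpha',o',\xi')$ are *linked* if
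$$\xi+\xi'=(\alpha+\alpha')[o+o'].$$
The type of the link is $o+o'$. The relation is symmetric. Given $p'$, $\alpha$ and a type $s$, exactly one position with first entry $\alpha$ has a link of type $s$ to $p'$, namely
$$p=\bigl(\alpha,\ s-o',\ (\alpha+\alpha')[s]-\xi'\bigr). \tag{4}$$

The graph $G$ has a *core vertex* $(a,p)$ for each node $a$ and position $p$. It has a *leaf* $(w,\alpha,o',e,\omega)$ for each group $w$ and each $(\alpha,o',e,\omega)\in\mathcal G\times\mathcal S\times\mathcal T\times\Omega$. These vertices are left or right according to their cloud. There are also three *hubs*. The edges are as follows.

1. A *core edge* joins $(a,p)$ and $(b,p')$ if $ab$ is an outer edge and $p,p'$ are linked. Its type and its slot are those of the link.
2. A *supply edge* joins $(w,\alpha,o',e,\omega)$ and $(a,(\alpha,o,\xi))$ if $a$ and $w$ belong to the same cloud and $(e,\omega)\in S(o+o',\xi)$.
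3. A *demand edge* joins $(w,\alpha,o',e,\omega)$ and $(b,(\alpha',o',\xi'))$ if $w=w(b,c)$ for some cloud $c$ adjacent to that of $b$.
4. One hub is adjacent to all core vertices, one to all left core vertices and left leaves, and one to all right core vertices and right leaves.

We take the full region on $G$.

A *task* is a triple $\tau=((b,p'),c,\alpha)$, where $(b,p')$ is a core vertex, $c$ is a cloud adjacent to that of $b$, and $\alpha\in\mathcal G$. It is left or right according to $b$. Each side has $\Theta=n_0d_0|\Pi||\mathcal G|$ tasks. Write $p'=(\alpha',o',\xi')$ and $g=\alpha+\alpha'$.

The demand edges of $\tau$ join $(b,p')$ to the leaves $(w(b,c),\alpha,o',e,\omega)$, and are indexed by $(e,\omega)$. The core edges of $\tau$ join $(b,p')$ to vertices $(a,p)$ with $a$ in $c$ and $p$ having first entry $\alpha$. Every demand edge belongs to one task, and every core edge to two.

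The ends of a demand edge lie on opposite sides. Their common neighbors are therefore core vertices on the side of the leaf. With (4), this gives the following description.

**(∗)** The two-edge paths joining the ends of the demand edge $(e,\omega)$ of $\tau$ are exactly these: a core edge of $\tau$ whose type $s$ satisfies $(e,\omega)\in S(s,g[s]-\xi')$, followed by the supply edge to the leaf.

**Lemma 5.** In the YES case, $\mathrm{OPT}\le(1+o(1))k\Theta$.

*Proof.* A satisfying assignment of $\Psi$ gives one *true* type for each slot. Take the support and the matchings of Lemma 2(i). Select:

- all edges at the hubs;
- all core edges of true type over the matchings;
- for each pair $(a,w)$ in the support, all supply edges between vertices $(a,p)$ and leaves of the group $w$.

The hubs explain all core and supply edges. Consider the demand edge $(e,\omega)$ of a task $\tau$, and let $a$ be the partner of $b$ in $c$. By (2), the true types $s$ of the members of $e$ all have the same key $\kappa=\kappa_e(s,g[s]-\xi')$. Take the true type of the member with index $\chi_\omega(\kappa)$. The core edge of that type over $ab$ is selected, and so is the supply edge in (∗). Hence the selection is feasible.

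It contains $k\Theta$ core edges. Each slot is a member of at most $D|\mathcal T|/k$ tests, so each core vertex has at most $qD|\mathcal T|P$ selected supply edges. The hubs have at most $2n$ edges, and $n=O(n_0|\Pi||\mathcal T|P)$. The supply and hub edges thus number $O(n_0|\Pi|q|\mathcal T|P)=O(k\Theta/\ln t)$. □

### Proof of Hardness

Assume the NO case and the conclusions of Lemma 3. Let $H$ be a feasible solution with
$$|H|\le2k\Theta\ln t. \tag{5}$$

A triple $(v,w,o')$, with $v$ a core vertex, is *heavy* if $H$ has at least $\theta P$ supply edges from $v$ to leaves with group $w$ and third entry $o'$. Consider a core edge of $\tau=((b,p'),c,\alpha)$ that lies in $H$ and has other end $v$. It is *strong for* $\tau$ if $(v,w(b,c),o')$ is heavy, where $o'$ is the offset of $p'$. Otherwise it is *weak for* $\tau$.

For a task $\tau$ and a test $e$, let $I(\tau,e)$ be the set of indices $j$ such that at most $\ell$ core edges of $\tau$ in $H$ have slot $u_j$. For fixed $j$, the number of these edges has average at most $2|H|/(2k\Theta)\le2\ln t$ over all pairs $(\tau,e)$. Markov's inequality gives
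$$\mathbb E_{\tau,e}\bigl[D-|I(\tau,e)|\bigr]\le D/K. \tag{6}$$
Let $y(\tau,e)$ be the sum, over $j\in I(\tau,e)$, of the number of edges strong for $\tau$ with slot $u_j$.

**Lemma 6.** Only an $o(1)$ fraction of the pairs $(\tau,e)$ satisfy both $|I(\tau,e)|\ge D/2$ and $y(\tau,e)\le(|I(\tau,e)|-1)\ln t$.

*Proof.* For a task $\tau$, list at each slot the types of the core edges of $\tau$ in $H$ with that slot. Use the empty list if there are more than $\ell$ such edges. By Lemma 1, it suffices to count the pairs that satisfy both inequalities and in which $e$ is scattered. Call them *deficient*.

A deficient pair defines a pattern $(I,\varphi)$ with $I=I(\tau,e)$. For each strong edge of type $s$ and slot $u_j$ with $j\in I$, set $\varphi(\kappa_e(s,g[s]-\xi'))=j$. This is well defined by (S1) and (2).

Suppose that $\omega$ avoids this pattern and that the demand edge $(e,\omega)$ is not in $H$. By (∗), it is explained using a core edge whose key $\kappa$ and slot $u_j$ satisfy $j=\chi_\omega(\kappa)\in I$. That edge is weak, since otherwise $\varphi(\kappa)=j$.

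Now fix $b,o',\xi',c,\alpha$ and $e$, and let $\alpha'$ vary. We call the resulting pairs a *bundle*. They are indexed by $g=\alpha+\alpha'\in\mathcal G$. Let $\mathcal D$ be the set of $g$ whose pair $(\tau_g,e)$ is deficient, and let $f_g$ be the density of its pattern. Let $W$ count the demand edges in $H$ that belong to these tasks and have test $e$.

Consider a node $a$ of $c$, a type $s$ whose slot is a member of $e$, and $\xi\in\Xi$. Put $v=(a,(\alpha,s-o',\xi))$, and define:

- $Z(a,s,\xi)$ as the set of $\omega$ for which $H$ joins $v$ to the leaf $(w(b,c),\alpha,o',e,\omega)$;
- $\mathcal D(a,s,\xi)$ as the set of $g\in\mathcal D$ for which $v$ is the other end of an edge weak for $\tau_g$, with slot $u_j$ for some $j\in I(\tau_g,e)$.

The first set does not depend on $g$. Every $g$ in the second satisfies $g[s]=\xi+\xi'$, by (4). If the second set is nonempty, the first has fewer than $\theta P$ elements. So Lemma 4 applies.

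Each $g$ lies in at most $D\ell$ of the sets $\mathcal D(a,s,\xi)$, and there are at most $8^\rho Dq|\Xi|$ triples $(a,s,\xi)$. Lemmas 3(i) and 4 now give
$$\begin{aligned}
\frac{|\mathcal D|}2\le\sum_{g\in\mathcal D}\mathbb E_\Omega f_g
&\le\frac{2^Dt}{P}W+\sum_{a,s,\xi}\ \sum_{g\in\mathcal D(a,s,\xi)}\mathbb E_\Omega\bigl[f_g1_{Z(a,s,\xi)}\bigr]\\
&\le\frac{2^Dt}{P}W+2^D\sqrt\theta\,D\ell\,|\mathcal D|+8^\rho DqQ^{-1/6}|\mathcal G|.
\end{aligned}$$
The middle term equals $|\mathcal D|/4$. The last term is $o(|\mathcal G|)$, since $8^\rho q$ is polylogarithmic in $N$.

Sum over all bundles. The numbers $W$ total at most $|H|\le2\Theta|\mathcal T|\ln t$, and $t\ln t=o(P)$. Hence only $o(\Theta|\mathcal T|)$ of the $2\Theta|\mathcal T|$ pairs are deficient. □

**Lemma 7.** For all but an $o(1)$ fraction of the pairs $(\tau,e)$ with $\tau$ a right task, no core edge of $\tau$ whose slot is a member of $e$ is strong for both of its tasks.

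*Proof.* Choose a right task $\tau$ and a type $s$ uniformly. By (4), this amounts to choosing $(b,c)$ as in Lemma 2(ii) and, independently, a uniform linked pair $(p,p')$. Let $o,o'$ be their offsets.

Define a support $\mathcal P$ as follows. For a left node $a$, include $(a,w)$ if $((a,p),w,o')$ is heavy. For a right node $a$, include $(a,w)$ if $((a,p'),w,o)$ is heavy.

Both $(p,o')$ and $(p',o)$ are uniform on $\Pi\times\mathcal S$, and there are at most $|H|/(\theta P)$ heavy triples. By (5) and the choices of $P$, $\theta$ and $L$,
$$\frac{\mathbb E|\mathcal P|}{n_0}\le\frac{|H|}{\theta Pn_0|\Pi||\mathcal S|}\le\frac{2q|\mathcal T|\ln^2t}{\theta k}=O\Bigl(\frac L{q\ln N}\Bigr).$$

An edge of $\tau$ of type $s$ that is strong for both tasks lies over a double edge from $b$ into $c$. By Lemma 2(ii), such an edge exists with probability $O(1/(q\ln N))$. Since $|\mathcal S|\le kq$, a random task and a random slot have such an edge with probability $O(1/\ln N)$. A union bound over the $D$ members completes the proof. □

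**Theorem 8.** For every integer $K\ge4$, the reduction runs in time $N^{O(\log\log N)}$ and has the following properties.

1. Each quantity in (1) is at most $(1+8/K)\cdot2\ln t$.
2. In the YES case, $\mathrm{OPT}\le(1+o(1))k\Theta$.
3. In the NO case, $\mathrm{OPT}\ge(1-3/K)\cdot2k\Theta\ln t$ with probability $1-o(1)$.

*Proof.* We have $|\mathcal G|,P\le M^{K+3}$ and $|\Pi|\le M^{K+6}$. Thus $n\le M^{2K+10}$, and there are at most $M^{K+8}/2$ core vertices and hubs. Every edge meets one of these, so $\bar d\le M^{K+8}$ and $m\le M^{3K+18}$. This proves the first property. The construction takes time $M^{O(K)}=N^{O(\log\log N)}$. The second property is Lemma 5.

For the third, we may assume that an optimal $H$ satisfies (5). Charge each edge that is strong for some task to that task, choosing the left task if there are two. Let $y'(\tau,e)$ be the sum, over all $j\in[D]$, of the number of edges charged to $\tau$ with slot $u_j$. Each edge is charged at most once, so
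$$\mathbb E_{\tau,e}\,y'\le\frac{D|H|}{2k\Theta}.$$

We have $y'\ge y$ for all left tasks, and for almost all pairs with a right task by Lemma 7. By Lemma 6, all but an $o(1)$ fraction of the pairs therefore satisfy
$$y'(\tau,e)\ge\bigl(2|I(\tau,e)|-D-1\bigr)\ln t.$$
Here we used that the right side is negative when $|I(\tau,e)|<D/2$. With (6), this gives $\mathbb E\,y'\ge(D-1-2D/K-o(1))\ln t$. Since $D>K$, the third property follows. □

## 3 A Greedy Algorithm

We use the algorithm of Kortsarz and Peleg [10], except that a star receives credit only for the explanations that $R$ allows.

Let $X$ be the set of edges that are neither selected nor recorded as explained. A *star* $(v,B)$ consists of a vertex $v$ and a nonempty set $B$ of its neighbors. Its *gain* is the number of edges $ij\in X$ with $i,j\in B$ and $((i,j),v)\in R$. Its *efficiency* is its gain divided by $|B|$.

**Algorithm 1** The Star Greedy Algorithm
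```
1: Set H = {} and X = E
2: while some star has efficiency at least 1 do
3:     Choose a star (v,B) of maximum efficiency
4:     Add the edges from v to B to H
5:     Delete from X these edges and the edges counted in the gain
6: end while
7: Return the union of H and X
```

An edge leaves $X$ only when it is selected or explained, so the output is feasible.

### Complexity

For a fixed $v$, finding the best $B$ is a densest subgraph problem, which can be solved by maximum flow [8]. There are at most $m$ iterations, each solving at most $n$ such problems. The algorithm therefore runs in polynomial time.

## 4 Approximation

We use prices, as in the standard analysis of set cover [15]. An edge counted in the gain of a chosen star gets the reciprocal of that star's efficiency as its price. An edge still in $X$ at line 7 gets price 1, and every other edge gets price 0. All prices lie in $[0,1]$, and their sum is at least the size of the output.

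Fix an optimal solution $H^*$, and let $d(v)$ be the degree of $v$ in $H^*$. Assign each edge $ij\notin H^*$ to one vertex $v$ through which $H^*$ explains it. For each ordered pair $(v,i)$ with $vi\in H^*$, let $\lambda(v,i)$ be one plus the number of edges at $i$ assigned to $v$. There are $2\,\mathrm{OPT}$ such pairs. Put $U=\sum_{(v,i)}\ln\lambda(v,i)$.

**Lemma 9.** Algorithm 1 returns at most $3\,\mathrm{OPT}+U$ edges.

*Proof.* Fix $v$ and $0<p\le1$, and consider the edges assigned to $v$ whose price is at least $p$. Just before the algorithm first gives any edge such a price, all of them are in $X$, and every star has efficiency at most $1/p$.

Let $B$ be the set of neighbors $i$ of $v$ in $H^*$ with $\lambda(v,i)>1/p$. At most $|B|/p$ of the edges under consideration have both ends in $B$. Each of the others has an end outside $B$. Their total number is thus at most $\sum_i\min\{\lambda(v,i),1/p\}$.

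Integrating over $p$, the edges assigned to $v$ have total price at most $\sum_i(1+\ln\lambda(v,i))$. Sum over $v$, and add at most OPT for the prices of the edges in $H^*$. □

**Theorem 10.** On every first-order region, Algorithm 1 has approximation ratio at most
$$3+\min\bigl\{\tfrac23\ln m,\ \ln\Delta,\ 2\ln\bar d\bigr\}.$$

*Proof.* We have
$$\lambda(v,i)\le d(v),\qquad\sum_{v:\,vi\in H^*}\lambda(v,i)=\deg_G(i).$$
The inequality gives $U\le\sum_vd(v)\ln d(v)$. The identity and the concavity of the logarithm give $U\le\sum_id(i)\ln(\Delta/d(i))$. Averaging the two bounds cancels the terms $d\ln d$ and leaves
$$U\le\mathrm{OPT}\cdot\ln\Delta. \tag{7}$$
The numbers $\lambda(v,i)$ sum to $2m$, so concavity also gives
$$U\le\mathrm{OPT}\cdot2\ln(m/\mathrm{OPT}). \tag{8}$$

A feasible solution connects every component of $G$. Hence $\mathrm{OPT}\ge n/2$ and $\mathrm{OPT}\ge\Delta$. The first fact turns (8) into $U\le\mathrm{OPT}\cdot2\ln\bar d$. The second, with weights $\frac23$ and $\frac13$ on (7) and (8), gives
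$$U/\mathrm{OPT}\le\tfrac23\ln\Delta+\tfrac23\ln(m/\Delta)=\tfrac23\ln m.$$
Lemma 9 completes the proof. □

**Theorem 11.** Let $\beta$ be any of the quantities in (1), and let $0<\varepsilon<1$. Unless $\mathbf{NP}\subseteq\mathbf{BPTIME}(N^{O(\log\log N)})$, no polynomial-time algorithm approximates the minimum 2-spanner problem within $(1-\varepsilon)\beta+O(1)$. The same therefore holds for the first-order PCME problem.

*Proof.* Choose $K$ with $(1-\varepsilon)(1+8/K)<1-3/K$, and run such an algorithm on the graph of Theorem 8. In the YES case, for large $N$, it returns fewer than $(1-3/K)\cdot2k\Theta\ln t$ edges. In the NO case, with probability $1-o(1)$, no feasible solution is that small. This decides the problem in (F1) in randomized time $N^{O(\log\log N)}$. □

## 5 Discussion

### The Single-Edge Greedy Algorithm

The algorithm in [3] first retains the edges that no rule explains. It then repeatedly selects the one edge that covers the most unexplained edges, counting the edge itself if it is unexplained. This does not give a logarithmic ratio.

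Take $K_{s,s}$ and two more vertices $v,o$, adjacent to each other and to all other vertices. Use the rule $((i,j),v)$ for each edge $ij$ of $K_{s,s}$, and the rule $((i,v),o)$ for each vertex $i$ of $K_{s,s}$. The edges at $o$ are forced, and they explain the edges $iv$. Selecting a single edge $iv$ covers nothing new, so the algorithm selects all $s^2$ edges of $K_{s,s}$. The $4s+1$ edges at $v$ and $o$ would suffice. The ratio is $\Omega(\sqrt m)$, which contradicts Theorem 5 of [3].

### Regions Arising from Distributions

Every full region comes from a Gaussian distribution and a single threshold. Let $A$ be the adjacency matrix of $G$. The matrix $I+A/n$ is positive definite, so it is a correlation matrix. Adjacent variables have correlation $1/n$, and other pairs have correlation 0. In a triangle, the partial correlation of two variables given the third is
$$\frac{1/n-1/n^2}{1-1/n^2}=\frac1{n+1}.$$
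With a threshold between $1/(n+1)$ and $1/n$, the zero-order graph is $G$ and every triangle gives its three rules. Theorem 11 therefore applies to regions produced by thresholding exact partial correlations.

### The Scope of the Results

The upper bound is for unit weights and first-order rules. The lower bound also applies to any variant that contains this case, but we do not claim that it is tight there. Our complexity assumption is the randomized form of Feige's [7], and it is stronger than $\mathbf P\ne\mathbf{NP}$. Whether the same constants follow from $\mathbf P\ne\mathbf{NP}$ remains open.

## 6 Conclusion

Unless NP has randomized algorithms with running time $N^{O(\log\log N)}$, the approximation threshold of the first-order PCME problem is $\frac23\ln|E|$. In the other natural parameters it is $\ln|V|$, $\ln\Delta$ and $2\ln\bar d$. The same thresholds hold for minimum 2-spanners, and one greedy algorithm attains all of them. That algorithm pays for each optimal edge at both endpoints, and our reduction shows that this double payment cannot be avoided in the worst case.
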